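\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}

\def\x{{\mathbf x}} \def\y{{\mathbf y}} \def\z{{\mathbf z}}
\def\w{{\mathbf w}} \def\h{{\mathbf h}} \def\n{{\mathbf n}}
\def\e{{\mathbf e}} \def\bb{{\mathbf b}} \def\vv{{\mathbf v}}
\def\cP{{\mathcal P}} \def\cC{{\mathcal C}} \def\cU{{\mathcal U}}
\def\cS{{\mathcal S}} \def\cM{{\mathcal M}} \def\cW{{\mathcal W}}
\def\CC{{\mathbb C}} \def\RR{{\mathbb R}} \def\EE{{\mathbb E}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Robust Sparse Phase Retrieval from a Single Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

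\begin{abstract}
We prove that every $s$-sparse vector in $\CC^N$ can be recovered, in nearly linear time, from $s\log^{\mathcal O(1)}N$ pixels of one diffraction pattern recorded through one random binary aperture. The guarantee is uniform over all signals, covers compressible vectors and arbitrary noise, and has absolute error constants. It needs no reference wave and no assumption that the signal is flat or generic. The main tool is a Gaussian moment formula that holds simultaneously for all trigonometric polynomials on a random set of up to $N/\log^{\mathcal O(1)}N$ frequencies, provided they have little energy on each shifted or reflected copy of that set.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the recovery of a compressible vector $\x\in\CC^N$, up to a global phase, from $M\ll N$ noisy intensities
\begin{equation}\label{eq:meas}
\bb=|\mathcal A\x|^2+\n .
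\end{equation}
For i.i.d.\ Gaussian $\mathcal A$, the known efficient and robust methods for general $s$-sparse vectors need roughly $s^2$ measurements (see, e.g., \cite{LV}). Iwen, Viswanathan and Wang \cite{IVW} avoided this barrier by choosing $\mathcal A=\cP\cC$. A phase retrieval method for $\cP$ first recovers $\cC\x$, and a compressive sensing method for $\cC$ then recovers $\x$. With Gaussian factors, $\mathcal O(s\log(N/s))$ measurements suffice. Related two-stage schemes appear in \cite{YPB,BR}.

The applications of phase retrieval call for Fourier measurements, and \cite{IVW} closes by observing that $\cC$ may be a partial Fourier matrix. The factor $\cP$, however, remains unstructured. In a Fourier optical system each of its rows is a different mask, so each measurement costs a separate exposure. One would like the optics to supply $\cP$ as well. {\it Can all the measurements be pixels of the same picture?}

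We show that they can. Let the wave leaving the object propagate to an opaque screen with randomly placed pinholes, and record the far-field intensity behind the screen once. The field at the pinholes is $\cC\x$, and $\cP$ is a submatrix of the Fourier matrix. Theorem~\ref{thm:main} states that, with high probability, $M=s\log^{\mathcal O(1)}N$ pixels allow every $\x$ to be recovered with error
\[
\mathcal O\left(\frac1{\sqrt s}\inf_{\|\y\|_0\le s}\|\x-\y\|_1+\frac{\|\n\|_2}{\sqrt M\,\|\x\|_2}\right).
\]
This holds for all $s$ up to $N/\log^{\mathcal O(1)}N$, and the decoder uses $\log^{\mathcal O(1)}N$ fast Fourier transforms per digit of accuracy. With one additional fixed diffuser, the same is true for sparsity in any prescribed orthonormal basis. By contrast, masks placed against the object cannot achieve this bound with fewer than $c\log N$ exposures (Proposition~\ref{prop:lower}).

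The optical arrangement is not ours. Horisaki, Ogura, Aino and Tanida \cite{HOAT} proposed it, together with a two-stage reconstruction, as single-shot phase imaging with a coded aperture. Our contribution is the recovery theorem. We know of no earlier guarantee for compressive phase retrieval from a bounded number of diffraction patterns that is at once efficient, robust, and valid for all signals.

The difficulty is that the first stage is now the classical problem of Fourier phase retrieval with a support constraint. Here $\cP$ is not a phase retrieval matrix: all standard basis vectors give the same intensities. Nor can we assume that $\cC\x$ is flat, since for a Dirac comb $\x$ it may vanish at all but a fraction $1/s$ of the pinholes. We identify a weaker condition that suffices for recovery (Theorem~\ref{thm:PR}), and show that $\cC\x$ satisfies it for every sparse $\x$ (Proposition~\ref{prop:overlap}).

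\section{Background}

Let $G=\mathbb Z_{N_1}\times\mathbb Z_{N_2}\times\mathbb Z_{N_3}$ and $N=|G|$. Some $N_j$ may equal $1$, so signals, images and volumes are all covered. Put $\chi(\xi,t)=\exp(2\pi i\sum_j\xi_jt_j/N_j)$. For $T\subseteq G$, write $\Av_T$ for the average over $\xi\in T$ and $\|\psi\|_T=(\Av_T|\psi|^2)^{1/2}$. Define
\[
\hat\y(\xi)=\sum_{t\in G}\y(t)\chi(\xi,t),\qquad \psi^\vee(t)=\Av_G\,\psi(\xi)\chi(\xi,t).
\]
Then $\|\hat\y\|_G=\|\y\|_2$, $\|\psi^\vee\|_2=\|\psi\|_G$, and $\Av_G\,\psi\hat\y=\sum_t\y(t)\psi^\vee(t)$.

The vector $\y_S$ agrees with $\y$ on $S$ and vanishes elsewhere. We identify $\CC^S$ with the vectors supported in $S$. We set $\dist(\y,\z)=\min_\theta\|\y-e^{i\theta}\z\|_2$ and $\sigma_s(\x)=\inf_{\|\y\|_0\le s}\|\x-\y\|_1$. Also $\ph(u)=u/|u|$, with $\ph(0)=1$. A {\it $p$-random set} contains each point independently with probability $p$. Throughout, $N$ is sufficiently large, and the constant $C$ may change from line to line.

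\subsection{Compressive Sensing}

We use two standard results. The first is the restricted isometry theorem for subsampled unitary matrices \cite{RV}, \cite[Chapter 12]{FR}. The version for $p$-random sets follows from the one for sets of fixed size by conditioning on the size.

\begin{thm}\label{thm:RIP}
There is an absolute constant $C_0$ with the following property. Let $\cU$ be an $N\times N$ unitary matrix with entries of modulus at most $\mu/\sqrt N$. Let $\Omega$ be a $p$-random set of row indices, where $pN\ge C_0\mu^2s\log^4N$. With probability at least $1-N^{-3}$, every $s$-sparse $\x$ satisfies
\[
\tfrac12\|\x\|_2^2\le p^{-1}\|(\cU\x)_\Omega\|_2^2\le\tfrac32\|\x\|_2^2 .
\]
\end{thm}

The second is a special case of \cite[Theorem 6.18]{FR}.

\begin{thm}\label{thm:IHT}
Suppose that $\frac12\|\y\|_2^2\le\|\cC\y\|_2^2\le\frac32\|\y\|_2^2$ for all $6s$-sparse $\y$. Let $\Delta_\cC$ denote $k$ steps of iterative hard thresholding at sparsity $2s$, started from zero. Then for all $2s$-sparse $\y$ and all $\w$,
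\[
\|\Delta_\cC(\w)-\y\|_2\le0.9^k\|\y\|_2+C\|\w-\cC\y\|_2 .
\]
\end{thm}

\subsection{Phase Retrieval}

Guarantees for coded diffraction patterns \cite{CLS} use several complete patterns. Recent work \cite{HL,CJWX} recovers a fixed signal from $\mathcal O(\log N)$ of them. Recovery from one random convolution is treated in \cite{QZEW}, with more than $N$ measurements. For one or two oversampled coded patterns there are uniqueness and local convergence results \cite{CF}. Experiments in \cite{Hu} show that one pattern can suffice when an image prior is available.

In the compressive setting, \cite{YPB} uses four masks and $\mathcal O(s\log N)$ Fourier intensities. It needs a prescribed entry of $\x$ to be nonzero, and leaves error bounds open. The Fourier version of PhaseCode \cite{PYLR} treats signals with random support.

Closest to our first stage is the work on Fourier phase retrieval for random supports. Jaganathan, Oymak and Hassibi \cite{JOH} recover random signals with $N^{1/2-\epsilon}$ nonzero entries, and do so robustly with $N^{1/4-\epsilon}$ entries. They also find the support, but their theorem for known support has the same $N^{1/2-\epsilon}$ restriction, although their simulations succeed at linear size. Zhang and Zhang \cite{ZZ} prove stability estimates for random supports of size $\mathcal O(\sqrt N)$. Beyond this size, a typical autocorrelation coefficient mixes many pairs of entries. Our first stage allows $N/\log^{\mathcal O(1)}N$ pinholes.

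\section{A Single-Exposure Technique for Sparse Phase Retrieval}

Let the aperture $\Omega\subseteq G$ be $p$-random, and put $m=pN$. Independently, let the pixel set $T\subseteq G$ be a uniformly random set of size $M$. The choice $T=G$ is allowed. Let $\cU$ be a unitary matrix with rows indexed by $G$ and entries of modulus at most $\mu/\sqrt N$. It describes propagation from the object to the aperture. We take $\mathcal A=\cP\cC$ in \eqref{eq:meas}, where
\[
\cC\x=p^{-1/2}(\cU\x)_\Omega\in\CC^\Omega,\qquad \cP\z=\hat\z|_T\in\CC^T .
\]

Shifts and conjugate reflections preserve Fourier magnitudes. Hence $\z\in\CC^\Omega$ is in general not determined by $|\cP\z|$ if it is also supported in a displaced copy of $\Omega$. The following quantity measures how close $\z$ comes to this obstruction.

\begin{Def}
Let $\cS=\{\Omega+r:r\ne0\}\cup\{r-\Omega:r\in G\}$. The overlap of $\z\in\CC^\Omega$ is
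\[
\omega(\z)=\max_{S\in\cS}\|\z_S\|_2 .
\]
\end{Def}

Small overlap turns out to be sufficient for recovery. From now on $L=(\log N)^B$, where $B$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:PR}
Suppose that $L\le m$ and $Lm\le M\le N$. With probability $1-\mathcal O(N^{-2})$, the following holds for every nonzero $\z\in\CC^\Omega$ with $\omega(\z)\le\|\z\|_2/L$, every $\e\in\CC^T$ and every $\n\in\RR^T$. Given $\bb=|\cP\z+\e|^2+\n$, the procedure $\Phi_\cP$ of \S\ref{sec:alg}, run for $k$ iterations, satisfies
\[
\dist(\Phi_\cP(\bb),\z)\le0.9^k\|\z\|_2+C\|\e\|_T+C\min\left\{\frac{\|\n\|_T}{\|\z\|_2},\ \|\n\|_T^{1/2}\right\}.
\]
Here $C$ is an absolute constant. The procedure can be run deterministically in polynomial time. It also has a randomized implementation that uses $(k+1)N\log^{\mathcal O(1)}N$ arithmetic operations and, on each input, attains this bound with probability at least $1-1/N$.
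\end{thm}

Theorem~\ref{thm:PR} is proved in \S\ref{sec:wick} and \S\ref{sec:alg}. The next observation connects it with compressive sensing.

\begin{prop}\label{prop:overlap}
Suppose that $m\ge\mu^2sL^4$ and $p\le L^{-3}$. With probability $1-\mathcal O(N^{-2})$, every $2s$-sparse $\x$ satisfies $\omega(\cC\x)\le\|\cC\x\|_2/L$.
\end{prop}

\begin{proof}
Each $S\in\cS$ has the form $\{t:\pi(t)\in\Omega\}$, where $\pi(t)=t-r$ with $r\neq0$, or $\pi(t)=r-t$. The permutation $\pi$ has at most $8$ fixed points. Color the other points with three colors so that $t$ and $\pi(t)$ always differ in color. Within one color class the pairs $\{t,\pi(t)\}$ are disjoint. Therefore $\Omega\cap S$ meets that class in a $p^2$-random subset. This subset can be coupled to lie inside a $p'$-random subset of $G$, where $p'=p/L^3\ge p^2$.

Apply Theorem~\ref{thm:RIP} to these $p'$-random sets. At the fixed points use $|(\cU\x)(t)|^2\le2s\mu^2\|\x\|_2^2/N$. With probability at least $1-3N^{-3}$, all $2s$-sparse $\x$ satisfy
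\[
\|(\cC\x)_S\|_2^2\le\left(\frac{9p'}{2p}+\frac{16s\mu^2}{m}\right)\|\x\|_2^2\le\frac{\|\x\|_2^2}{2L^2}.
\]
Take a union bound over the fewer than $2N$ choices of $\pi$. Finally, Theorem~\ref{thm:RIP} gives $\|\x\|_2^2\le2\|\cC\x\|_2^2$.
\end{proof}

Composing the two stages yields the main result.

\begin{thm}\label{thm:main}
Suppose that $\mu^2sL^4\le m$ and $L^3m\le M\le N$. With probability $1-\mathcal O(N^{-2})$ over $\Omega$ and $T$, the following holds for all nonzero $\x\in\CC^N$ and all $\n\in\RR^T$. If $\bb=|\cP\cC\x|^2+\n$ and both stages are run for $k$ iterations, then
\begin{equation}\label{eq:main}
\dist\big(\Delta_\cC(\Phi_\cP(\bb)),\x\big)\le C\left(\frac{\sigma_s(\x)}{\sqrt s}+\frac{\|\n\|_2}{\sqrt M\,\|\x\|_2}+0.9^k\|\x\|_2\right),
\end{equation}
where $C$ is an absolute constant. In particular, $M=\mathcal O(\mu^2s\log^{7B}N)$ pixels suffice.
\end{thm}

\begin{proof}
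Assume the conclusions of Theorem~\ref{thm:PR}, of Proposition~\ref{prop:overlap}, and of Theorem~\ref{thm:RIP} at sparsity $6s$. By Proposition~\ref{prop:stats} below, we may also assume $\|\cP\h\|_T\le2\|\h\|_2$ on $\CC^\Omega$.

Let $H$ index the $2s$ largest entries of $\x$. Split the entries of $\x$, in order of decreasing modulus, into blocks of size $s$. The $\ell_2$-norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of its predecessor. Summing from the third block on gives
\[
\|\x-\x_H\|_2\le\sigma_s(\x)/\sqrt s,\qquad\|\cC(\x-\x_H)\|_2\le2\sigma_s(\x)/\sqrt s .
\]
Apply Theorem~\ref{thm:PR} with $\z=\cC\x_H$ and $\e=\cP\cC(\x-\x_H)$. If $\|\x_H\|_2\ge\|\x\|_2/2$, then $\|\n\|_T/\|\z\|_2\le3\|\n\|_T/\|\x\|_2$. Otherwise $\|\x\|_2\le2\sigma_s(\x)/\sqrt s$, and we use $\|\n\|_T^{1/2}\le\|\x\|_2+\|\n\|_T/\|\x\|_2$.

In both cases $\|\Phi_\cP(\bb)-e^{i\theta}\cC\x_H\|_2$ is bounded by the right side of \eqref{eq:main} for some $\theta$. Theorem~\ref{thm:IHT} with $\y=e^{i\theta}\x_H$ finishes the proof.
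\end{proof}

Three choices of $\cU$ are of particular interest.
\begin{enumerate}
\item If $\cU_{t\xi}=N^{-1/2}\overline{\chi(\xi,t)}$, then $\mu=1$ and the aperture lies in the pupil of an imaging system. The data are $M$ samples of $|g*\x|^2$ for the single filter $g=m^{-1/2}\hat\one_\Omega$.
\item If $\cU$ is a discrete Fresnel transform, that is, a Fourier matrix between two diagonal chirps, then again $\mu=1$. This models a lensless system.
\item Let $\Psi$ be any orthonormal basis, $\mathcal F$ the unitary Fourier matrix, and $\mathcal D$ a diagonal matrix of random signs. By Hoeffding's inequality, $\cU=\mathcal F\mathcal D\Psi$ has $\mu=\mathcal O(\sqrt{\log N})$ with high probability. One fixed diffuser thus extends the theorem to all objects compressible in $\Psi$.
\end{enumerate}
Each iteration of $\Delta_\cC$ applies $\cU$ and $\cU^*$ once. The total running time is therefore nearly linear whenever $\cU$ has a fast transform.

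\section{Gaussian Moments on a Random Aperture}\label{sec:wick}

We now show that if $\z$ has small overlap, then $\hat\z$ behaves like a Gaussian variable, even when weighted by $|\hat\h|^2$ for an arbitrary $\h\in\CC^\Omega$. Both vectors may be chosen after $\Omega$ is known. Uniform norm inequalities for random sets of characters go back to Bourgain \cite{Bo} and Talagrand \cite{Ta}. Here we need asymptotic equalities for mixed moments.

These moments must be truncated, since for constant $\z$ the value $\hat\z(0)$ is very large. Put
\[
R=\log^3N,\qquad\tau(u)=\min(|u|,R)\ph(u).
\]
The map $\tau$ is the nearest-point projection onto a disc, so it is $1$-Lipschitz. To treat conjugates symmetrically we work on $\Lambda=\Omega\cup(-\Omega)$. Call $\y\in\CC^\Lambda$ {\it $\eta$-dispersed} if $\|\y\|_\infty\le\eta$ and $\|\y_{\Lambda+r}\|_2\le\eta$ for every $r\ne0$. For even $d$, define
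\[
[\y,\y']=\sum_t\y(t)\y'(-t),\qquad
\cM(\y_1,\dots,\y_d)=\Av_G\prod_{i=1}^d\tau(\hat\y_i),\qquad
\cW(\y_1,\dots,\y_d)=\sum_{\Pi}\prod_{\{i,j\}\in\Pi}[\y_i,\y_j],
\]
where $\Pi$ runs over the pairings of $\{1,\dots,d\}$. Since $[\y,\y']=\Av_G\,\hat\y\hat\y'$, the sum $\cW$ is the value that Wick's formula gives for Gaussian variables with the same covariances.

\begin{thm}\label{thm:wick}
Fix an even $d\ge2$. Let $m\ge\log^5N$, with $N$ large in terms of $d$. With probability $1-\mathcal O(N^{-2})$, the following holds for all $\eta\in(0,1]$. If $\y_1,\dots,\y_d\in\CC^\Lambda$ have $\ell_2$-norm at most $1$, and all but at most two of them are $\eta$-dispersed, then
\begin{equation}\label{eq:wick}
|\cM(\y_1,\dots,\y_d)-\cW(\y_1,\dots,\y_d)|\le C_d(\log N)^{C_d}(\eta+p)^{c_d}.
\end{equation}
The constants $C_d,c_d>0$ depend only on $d$.
\end{thm}

There are too many vectors for a direct union bound. We instead subsample all but one of them, as in Maurey's empirical method (see \cite{RV}), and take a union bound over the subsamples. This use of small fingerprints is borrowed from the container method \cite{BMS,ST}. Capping functions on a sparse random set is also used in \cite{CG}. Constants in this section may depend on $d$.

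\subsection{Two Properties of the Aperture}

Randomness of $\Omega$ enters Theorem~\ref{thm:wick} only through the next two lemmas, in which $m\ge\log^5N$.

\begin{lem}\label{lem:tail}
With probability at least $1-N^{-3}$, for all vectors $\y$ with $\|\y\|_2\le1$,
\begin{align}
\sum_{\xi:\,|\hat\y(\xi)|>R/2}|\hat\y(\xi)|^2&\le2m&&\text{if }\y\in\CC^\Omega,\label{eq:tail}\\
\|\hat\y-\tau(\hat\y)\|_G&\le3\sqrt p&&\text{if }\y\in\CC^\Lambda.\label{eq:clip}
\end{align}
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:RIP} to the Fourier matrix with $s_0=\lfloor m/(C_0\log^4N)\rfloor$, and transpose. For $\y\in\CC^\Omega$, the sum of $|\hat\y|^2$ over any $s_0$ frequencies is then at most $2m$. Since $s_0R^2/4>2m$, fewer than $s_0$ values of $|\hat\y|$ exceed $R/2$. This gives \eqref{eq:tail}.

The same bound holds on $-\Omega$. Splitting $\y\in\CC^\Lambda$ into two parts shows that $\hat\y$ lies within $2\sqrt{2p}$, in $\|\cdot\|_G$, of a function bounded by $R$. This gives \eqref{eq:clip}.
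\end{proof}

\begin{lem}\label{lem:cont}
With probability at least $1-N^{-3}$, the following holds for all $n\ge1$ and $1\le j<d$. Let $\vv_1,\dots,\vv_j\in\CC^G$ be $n$-sparse with $\ell_2$-norm at most $1$, and put $\varphi=\prod_i\tau(\hat\vv_i)$. Then there is a set $E$ with
\[
|E|\le Cn\log N,\qquad\|(\varphi^\vee)_{\Lambda\setminus E}\|_2\le C\sqrt p\,R^d .
\]
\end{lem}

\begin{proof}
First fix $\varphi$ and a number $Q>0$. The weights $c(t)=|\varphi^\vee(t)|^2+|\varphi^\vee(-t)|^2$ sum to at most $Z=2R^{2d}$. So the symmetric set $H=\{t:c(t)>pZ/Q\}$ has at most $Q/p$ elements. Each of
\[
|\Omega\cap H|\qquad\text{and}\qquad\frac Q{pZ}\sum_{t\in\Omega\setminus H}c(t)
\]
is a sum of independent variables in $[0,1]$, with total mean at most $Q$. By Chernoff's inequality, both are at most $2Q$ except with probability $2e^{-Q/3}$. In that case $E=\Lambda\cap H$ satisfies $|E|\le4Q$ and $\|(\varphi^\vee)_{\Lambda\setminus E}\|_2^2\le2pZ$.

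We may assume $n\le N$. The $n$-sparse vectors in the unit ball have a $1/N$-net of size at most $N^n(3N)^{2n}\le N^{4n}$. Choose $Q=Cn\log N$, and take a union bound over $n$, $j$ and the $j$-tuples of net points. Passing to the net changes $\varphi^\vee$ by at most $dR^d/N\le d\sqrt pR^d$ in $\ell_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wick}}

Fix an $\Omega$ satisfying both lemmas. Call a quantity {\it negligible} if it has a bound of the form on the right of \eqref{eq:wick}. We use induction on $d$. The case $d=2$ follows from \eqref{eq:clip}, so let $d\ge4$. Put
\[
\delta=(\eta+p^{1/8})^{1/(d+1)}.
\]
We may assume $\delta<1$, since otherwise \eqref{eq:wick} is trivial. Label two of the vectors {\it exceptional}, in such a way that all the others are $\eta$-dispersed.

\medskip\noindent{\it Step 1: Reduction to atoms.}
A {\it $k$-atom} is a vector in $\CC^\Lambda$ with at most $k$ nonzero entries, each of modulus at most $k^{-1/2}$. Sort the entries of $\y_i$ by decreasing modulus. For $k=1,2,4,\dots$, those of rank in $[k,2k)$ form a $k$-atom. Thus $\y_i$ is a sum of at most $R$ atoms, which are dispersed if $\y_i$ is.

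By \eqref{eq:clip}, $\tau(\hat\y_i)$ differs from the sum of the clipped transforms of its atoms by at most $6R\sqrt p$ in $\|\cdot\|_G$. Both functions are bounded by $R^2$. So $\cM$ expands multilinearly up to a negligible error, while $\cW$ expands exactly.

It therefore suffices to treat the case where each $\y_i$ is a $k_i$-atom. Reorder so that $k:=k_d$ is the largest $k_i$. If $\delta k<1$, each dispersed atom has $\ell_2$-norm at most $\eta\delta^{-1/2}$, and both $\cM$ and $\cW$ are negligible. So assume $\delta k\ge1$.

Write $f_i=\tau(\hat\y_i)$. For $I\subseteq\{1,\dots,d-1\}$ let
\[
\kappa_I=\Big(\prod_{j<d,\ j\notin I}f_j\Big)^{\vee},\qquad b_i=\kappa_{\{i\}}(0)=\cM(\y_j:j\ne i,d).
\]
Note that $\|\kappa_I\|_2\le R^d$. By \eqref{eq:clip}, the induction hypothesis, and the expansion of $\cW$ according to the partner of $d$, it is enough to show that
\[
D:=\Av_G(f_1\cdots f_{d-1}\hat\y_d)-\sum_{i<d}b_i[\y_i,\y_d]
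\]
is negligible.

\medskip\noindent{\it Step 2: Subsampling.}
For $i<d$ put $\delta_i=\min(1,\delta k/k_i)\ge\delta$. For $a\in G$, let $\epsilon_{i,a}$ be independent Bernoulli variables with mean $\delta_i$. Below, $\EE$ refers only to these variables. Define
\[
\y_i'(a)=\frac{\epsilon_{i,a}}{\delta_i}\y_i(a),\qquad F_i=f_i+\hat\y_i'-\hat\y_i,\qquad\psi=\prod_{i<d}F_i,\qquad\rho(t)=\psi^\vee(t)-\sum_{i<d}b_i\y_i'(-t).
\]
Independence gives
\begin{equation}\label{eq:D}
D=\EE\sum_t\y_d(t)\rho(t).
\end{equation}

The vectors $\vv_i=\delta\y_i'$ lie in the unit ball of $\CC^\Lambda$. They are $n$-sparse for $n=1+\sum_i\|\vv_i\|_0$, and $\EE n\le d\delta k$. Let $\varphi=\prod_{i<d}\tau(\hat\vv_i)$.

We compare $\varphi$ with $\delta^{d-1}\psi$, using $L^q$-norms with respect to both the Bernoulli variables and a uniform $\xi\in G$. The difference $X_i=\delta F_i-\tau(\hat\vv_i)$ has $\|X_i\|_{L^2}\le6\sqrt p$ by \eqref{eq:clip}. For fixed $\xi$, the variable $\delta(\hat\y_i'-\hat\y_i)(\xi)$ is a sum of independent centered terms bounded by $|\y_i(a)|$. Hence $\|\delta F_i\|_{L^q}\le C_qR$ for each $q<\infty$. It follows that
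\[
\|X_i\|_{L^4}\le\|X_i\|_{L^2}^{1/4}\|X_i\|_{L^6}^{3/4}\le Cp^{1/8}R .
\]
Replacing one factor at a time and using H\"older's inequality gives $\|\delta^{d-1}\psi-\varphi\|_{L^2}\le Cp^{1/8}R^d$.

Take the set that Lemma~\ref{lem:cont} provides for $\varphi$, and add the negatives of the supports of the $\vv_i$. Call the result $E$. Then $\EE|E|\le C\delta k\log N$, and $\rho=\psi^\vee$ outside $E$. Split the sum in \eqref{eq:D} into $\Lambda\setminus E$ and $E$, and apply Cauchy--Schwarz to each part. We obtain
\begin{equation}\label{eq:split}
|D|\le Cp^{1/8}(R/\delta)^d+C(\delta k\log N)^{1/2}V^{1/2},\qquad V:=\sum_t|\y_d(t)|^2\,\EE|\rho(t)|^2 .
\end{equation}

\medskip\noindent{\it Step 3: The second moment.}
Let $\zeta_{i,a}=\epsilon_{i,a}/\delta_i-1$. Expanding the product $\psi$ gives
\[
\psi^\vee(t)=\sum_I\ \sum_{(a_i)\in G^I}\ \prod_{i\in I}\zeta_{i,a_i}\y_i(a_i)\cdot\kappa_I\Big(t+\sum_{i\in I}a_i\Big).
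\]
The monomials $\prod_{i\in I}\zeta_{i,a_i}$ are orthogonal. Passing from $\psi^\vee$ to $\rho$ removes exactly the terms with $I=\{i\}$ and $a_i=-t$. It also changes the constant term to $\kappa_\emptyset(t)-\sum_ib_i\y_i(-t)$, whose $\ell_2$-norm is at most $dR^d$.

Put $w_i=|\y_i|^2$, and let $W_I$ be the convolution of the $w_i$ over $i\in I\cup\{d\}$. Then
\[
V\le\frac{d^2R^{2d}}k+\sum_{I\ne\emptyset}V_I,\qquad V_I=\prod_{i\in I}(\delta_i^{-1}-1)\sum_rW_I(r)|\kappa_I(r)|^2,
\]
where $r=0$ is omitted when $|I|=1$. The term $V_I$ vanishes unless $k_i>\delta k$ for all $i\in I$. We may thus assume that $\|w_i\|_\infty\le1/(\delta k)$ for all $i\in I\cup\{d\}$. Also $\|w_i\|_1\le1$. There are two cases.

(a) {\it Some $i\in I\cup\{d\}$ is not exceptional.} Choose another index $j\in I\cup\{d\}$. Since $\y_i$ is dispersed and $\Lambda=-\Lambda$,
\[
(w_i*w_j)(r)\le\|w_j\|_\infty\sum_{a\in\Lambda+r}w_i(a)\le\frac{\eta^2}{\delta k}\quad(r\ne0),\qquad(w_i*w_j)(0)\le\|w_i\|_\infty\le\eta^2 .
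\]
If $|I|\ge2$, convolving with a third weight gives the bound $2\eta^2/(\delta k)$ at every point, and further convolutions preserve it. So $W_I(r)\le2\eta^2/(\delta k)$ for every $r$ occurring in $V_I$. Hence $V_I\le2\eta^2\delta^{-d}R^{2d}/k$.

(b) {\it $I=\{i\}$, and $\y_i,\y_d$ are the two exceptional vectors.} Since $\delta_i^{-1}\|w_i\|_\infty\le1/(\delta k)$,
\[
V_I\le\frac{\Gamma^2}{\delta k},\qquad\Gamma^2:=\max_{t\in\Lambda}\sum_{a\in\Lambda\setminus\{-t\}}|\kappa_{\{i\}}(t+a)|^2 .
\]

Set $\Gamma=0$ if case (b) does not occur. Substituting into \eqref{eq:split} yields
\begin{equation}\label{eq:boot}
|D|\le CR^{d+1}\big((\eta+p^{1/8})\delta^{-d}+\delta^{1/2}+\Gamma\big)\le CR^{d+1}(\delta^{1/2}+\Gamma).
\end{equation}

\medskip\noindent{\it Step 4: Removing $\Gamma$.}
Suppose first that one of the original exceptional vectors is a standard basis vector. Its only atom has $k_i=1$. This atom is not $\y_d$, because $k\ge1/\delta>1$. Its index lies in no $I$ with $V_I\ne0$, because $\delta_i=1$. So case (b) does not occur, and \eqref{eq:boot} proves the theorem in degree $d$ for all such tuples.

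We use this special case to bound $\Gamma$ in general. Let $J$ index the $d-2$ non-exceptional atoms. Fix $t\in\Lambda$ and a unit vector $\h$ supported in $\Lambda\setminus\{-t\}$. By \eqref{eq:clip} and the special case,
\[
\sum_a\h(a)\kappa_{\{i\}}(t+a)=\Av_G\Big(\hat\h\,\hat\one_{\{t\}}\prod_{j\in J}f_j\Big)
\]
differs negligibly from $\cW\big(\h,\one_{\{t\}},(\y_j)_{j\in J}\big)$. Each pairing in this sum contains either the factor $\h(-t)=0$ or a factor $\y_j(-t)$ of modulus at most $\eta$. Taking the supremum over $\h$ and $t$ shows that $\Gamma$ is negligible. Now \eqref{eq:boot} completes the induction. \qed

\subsection{Passing to the Pixel Set}

Equip $\CC^T$ with the norm $\|\cdot\|_T$, and let $\cP^*$ be the corresponding adjoint.

\begin{prop}\label{prop:stats}
Suppose that $L\le m$ and $Lm\le M\le N$. With probability $1-\mathcal O(N^{-2})$, the following estimates hold, with errors $o(1)$ that depend only on $N$. For every unit $\h\in\CC^\Omega$,
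\begin{equation}\label{eq:G0}
\Av_T\,|\hat\h|^2\one_{\{|\hat\h|>R\}}=o(1),\qquad\|\cP^*\cP-\mathcal I\|=o(1).
\end{equation}
Let also $\z\in\CC^\Omega$ be any unit vector with $\omega(\z)\le L^{-1/2}$. Put $f=\tau(\hat\z)$, $g=\tau(\hat\h)$ and $\alpha=\z^*\h$. Then for $0\le j\le2000$,
\begin{align}
\Av_T\,|f|^{2j}|g|^2&=j!\,(1+j|\alpha|^2)+o(1),\label{eq:G1}\\
\Av_T\,|f|^{2j}\bar f^2g^2&=(j+2)!\,\alpha^2+o(1).\label{eq:G2}
\end{align}
In particular, $\Av_T|g|^4\le3$ if $\omega(\h)\le L^{-1/2}$.
\end{prop}

\begin{proof}
First let $T=G$. Write $\y^\sharp(t)=\overline{\y(-t)}$, so that the transform of $\y^\sharp$ is the conjugate of $\hat\y$. We have $\Lambda+r=(\Omega+r)\cup(r-\Omega)$, and each $t\in\Omega$ lies in $2t-\Omega$. Hence $\z$ and $\z^\sharp$ are $2L^{-1/2}$-dispersed. For $B$ large, Theorem~\ref{thm:wick} applies with error $o(1)$ in all even degrees up to $4004$.

The relevant covariances are
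\[
[\z,\z^\sharp]=[\h,\h^\sharp]=1,\qquad[\h,\z^\sharp]=\alpha,\qquad[\z,\h^\sharp]=\bar\alpha .
\]
Since $-\Omega\in\cS$, the covariances $[\z,\z]$, $[\z,\h]$ and their conjugates are $o(1)$. In \eqref{eq:G2}, a pairing that contains $[\h,\h]$ must also contain $[\z^\sharp,\z^\sharp]$. Counting the remaining pairings gives \eqref{eq:G1} and \eqref{eq:G2}.

For general $T$, condition on $\Omega$, assuming as we may that $|\Omega|\le2m$. The functions averaged in \eqref{eq:G1} and \eqref{eq:G2} are bounded by $R^{4004}$. At each $\xi$ they are $CR^{4004}\sqrt N$-Lipschitz in $(\z,\h)$. The pairs of unit vectors have a $2/N$-net of size $(3N)^{8m}$.

Hoeffding's inequality holds for sampling without replacement \cite{Ho}. At each net point, the averages over $T$ and $G$ therefore differ by more than $1/\log N$ with probability at most $4\exp(-cM/R^{8009})$. Since $M\ge Lm$, a union bound applies for $B$ large.

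Finally, \eqref{eq:tail} bounds the first quantity in \eqref{eq:G0} by $2m/M$. Together with the case $j=0$ of \eqref{eq:G1}, which does not involve $\z$, this gives the second.
\end{proof}

\section{The Phase Retrieval Stage}\label{sec:alg}

The procedure consists of a truncated spectral initialization \cite{CC}, followed by a variant of Fienup's error reduction \cite{Fi}. See \cite{Wa} for an analysis of such an iteration with Gaussian matrices. In both parts we discard sets $S\in\cS$ on which the current estimate has too much energy. In the initialization this adapts the matrix-power filters of robust statistics \cite{DKPP}.

We first fix some absolute constants. Let $P$ be the average of the Laguerre polynomials of degrees $0,\dots,999$. Orthonormality and the three-term recurrence give
\begin{equation}\label{eq:lag}
P(0)=1,\qquad\int_0^\infty P(x)^2e^{-x}\,dx=\int_0^\infty xP(x)^2e^{-x}\,dx=10^{-3}.
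\end{equation}
Choose $a_0\in(0,1)$ with $P^2\ge1/2$ on $[0,a_0^2]$, and set
\[
r_0=a_0/10^4,\qquad c_1=(r_0/10)^2,\qquad K=\sqrt{21/c_1},\qquad\lambda=c_1/(120K).
\]
Let $q=\lceil\log^2N\rceil$.

\medskip\noindent{\bf The procedure $\Phi_\cP$.}
\begin{enumerate}
\item Put $a=\sqrt{\max(\bb,0)}$ and $\beta=\|a\|_T$. If $\beta=0$, return $0$. Otherwise set $Y=\cP^*\operatorname{diag}\big(\min(a/\beta,K)^2\big)\cP$ and $A=\Omega$.
\item Let $Y_A$ be $Y$ with the rows and columns outside $A$ set to zero. Let $X=Y_A^{2q}/\tr Y_A^{2q}$, and compute numbers $\tilde X_t\in[X_{tt}/2,2X_{tt}]$. If $\sum_{t\in S\cap\Omega}\tilde X_t>L^{-3/2}$ for some $S\in\cS$, replace $A$ by $A\setminus S$ and repeat this step. Return $0$ if $Y_A=0$ or if more than $c_1L^2$ deletions are called for.
\item Let $\w$ be $\beta$ times a unit vector in $\CC^\Omega$ that lies within $\sqrt{c_1}$ of a unit leading eigenvector of $X$.
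\item Repeat the following $k$ times, and then return $\w$.
\begin{enumerate}
\item While some $S\in\cS$ has $\|\w_S\|_2>4\beta/L$, replace $\w$ by $\w-\w_S$.
\item Replace $\w$ by $\w-\cP^*\big[\one_{\{a\ge\lambda\beta\}}\big(\cP\w-a\ph(\cP\w)\big)\big]$.
\item Project $\w$ onto the ball of radius $2\beta$.
\end{enumerate}
\end{enumerate}

To prove Theorem~\ref{thm:PR}, assume the conclusions of Proposition~\ref{prop:stats}. By homogeneity take $\|\z\|_2=1$. Put
\[
u=\cP\z,\qquad f=\tau(u),\qquad\nu=\|\e\|_T+\min\{\|\n\|_T,\|\n\|_T^{1/2}\}.
\]
The output has norm at most $2\beta$, and $\beta\le\|u+\e\|_T+\|\n\|_T^{1/2}\le3+\nu$. This proves the error bound when $\nu>\lambda^2$. From now on assume $\nu\le\lambda^2$, so that $\nu=\|\e\|_T+\|\n\|_T$.

Let $\vartheta=2|\e|+4|\n|/\lambda$. Then $\|\vartheta\|_T\le4\nu/\lambda$, and we claim that
\begin{equation}\label{eq:noise}
\big|a-|u|\big|\le\vartheta\qquad\text{wherever }\max(a,|u|)\ge\lambda/2 .
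\end{equation}
Indeed, $|a^2-|u+\e|^2|\le|\n|$, which gives the claim if $\max(a,|u+\e|)\ge\lambda/4$. Otherwise $|u|\ge\lambda/2$, and $|a-|u||\le|u|\le2|\e|$. It follows from \eqref{eq:noise} and \eqref{eq:G0} that
\begin{equation}\label{eq:beta}
\big\|a-|u|\big\|_T\le5\lambda,\qquad|\beta-1|\le6\lambda .
\end{equation}

\subsection{Initialization}

\begin{lem}\label{lem:init}
Step 2 ends with a matrix $X$ satisfying $\z^*X\z\ge1-4c_1$. The vector in Step 3 satisfies $\dist(\w,\z)\le r_0$.
\end{lem}

\begin{proof}
Let $\phi=\min(a/\beta,K)^2$ and $\phi_0=\min(|u|,K)^2$. By \eqref{eq:beta}, $\|\phi-\phi_0\|_T\le22K\lambda$. Let $\h\in\CC^\Omega$ be a unit vector with $\omega(\h)\le L^{-1/2}$, and put $g=\tau(\hat\h)$. Proposition~\ref{prop:stats} gives $\h^*Y\h=\Av_T\,\phi|g|^2+o(1)$, as well as
\[
\big|\Av_T(\phi-\phi_0)|g|^2\big|\le40K\lambda=\frac{c_1}3,\qquad
0\le\Av_T(|f|^2-\phi_0)|g|^2\le\frac{\Av_T|f|^4|g|^2}{K^2}\le\frac7{K^2}=\frac{c_1}3 .
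\]
Using \eqref{eq:G1} with $j=1$, we conclude that for all such $\h$,
\begin{equation}\label{eq:Y}
\big|\h^*Y\h-1-|\z^*\h|^2\big|\le c_1 .
\end{equation}

Each deletion removes at most $L^{-2}$ of the energy of $\z$. So after at most $c_1L^2$ deletions we have $\|\z_A\|_2^2\ge1-c_1$. Applying \eqref{eq:Y} to $\z_A/\|\z_A\|_2$ gives $\|Y_A\|\ge2-2c_1$. In particular $\tr Y_A^{2q}\ge1$.

On the other hand, $0\preceq Y\preceq2K^2\mathcal I$, so initially this trace is at most $N(2K^2)^{2q}$. Jensen's inequality, applied in an eigenbasis of $Y_{A\setminus S}$, shows that at each deletion
\[
\tr Y_{A\setminus S}^{2q}\le\sum_{t\in A\setminus S}(Y_A^{2q})_{tt}\le\big(1-\tfrac12L^{-3/2}\big)\tr Y_A^{2q}.
\]
Step 2 therefore stops after $\mathcal O(qL^{3/2})=o(L^2)$ deletions, without returning $0$. At that point, H\"older's inequality for the eigenvalues gives
\begin{equation}\label{eq:XY}
\tr(XY)=\frac{\tr Y_A^{2q+1}}{\tr Y_A^{2q}}\ge N^{-1/(2q+1)}\|Y_A\|\ge2-2c_1-o(1).
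\end{equation}

Now let $\h$ be a complex Gaussian vector with covariance $X$. Except with probability $1/N$, we have $|\h(t)|^2\le2X_{tt}\log N$ for all $t$, and then $\omega(\h)^2\le4L^{-3/2}\log N$. If also $\|\h\|_2^2\ge1/\log N$, then \eqref{eq:Y} applies to $\h/\|\h\|_2$. The remaining outcomes contribute $o(1)$ to $\EE\,\h^*Y\h$, because $\|Y\|\le2K^2$ and $\EE\|\h\|_2^4\le2$. Thus
\[
\tr(XY)=\EE\,\h^*Y\h\le1+c_1+\z^*X\z+o(1).
\]
Comparison with \eqref{eq:XY} gives $\z^*X\z\ge1-4c_1$.

Since $\tr X=1$, the eigenvalues of $X$ other than the largest sum to at most $4c_1$. A unit leading eigenvector $\vv$ therefore has $|\z^*\vv|^2\ge1-8c_1$, so $\dist(\vv,\z)\le4\sqrt{c_1}$. Hence $\dist(\w,\z)\le6\lambda+5\sqrt{c_1}\le r_0$.
\end{proof}

\subsection{Iteration}

\begin{lem}\label{lem:step}
If $\dist(\w,\z)\le r_0$, then one pass through Step 4 produces $\w^+$ with
\[
\dist(\w^+,\z)\le0.9\dist(\w,\z)+5\nu/\lambda .
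\]
\end{lem}

\begin{proof}
A deletion in 4(a) has $\|\w_S\|_2>2\|\z_S\|_2$, so it does not increase the distance to any $e^{i\theta}\z$. The same is true of the projection 4(c). It remains to analyze 4(b), when $\omega(\w)\le4\beta/L$ and $r:=\dist(\w,\z)\le r_0$.

If $r=0$, the bound follows from \eqref{eq:noise}. Otherwise, multiply $\z$ and $\e$ by a common phase so that $\w=\z+r\h$, with $\|\h\|_2=1$ and $\alpha=\z^*\h$ real. Put $v=\cP\h$ and $g=\tau(v)$. After 4(b) the error is
\begin{equation}\label{eq:err}
r(\mathcal I-\cP^*\cP)\h+\cP^*\Xi,\qquad\Xi=\one_{\{a\ge\lambda\beta\}}\big(a\ph(u+rv)-u\big)+\one_{\{a<\lambda\beta\}}\,rv .
\end{equation}
Define a set of bad pixels and a majorant by
\[
T_0=\{|u|\le a_0\}\cup\{r|v|>a_0/100\},\qquad
\Theta=\begin{cases}2|v|&\text{on }T_0,\\ |\im(v\,\overline{\ph u})|/0.99&\text{off }T_0.\end{cases}
\]

We claim that $|\Xi|\le r\Theta+\vartheta$. At every pixel, $\big||u|\ph(u+rv)-u\big|\le2r|v|$. Off $T_0$, the ratio $\zeta=rv/u$ has modulus at most $0.01$, so
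\[
\big||u|\ph(u+rv)-u\big|\le|u|\,|\arg(1+\zeta)|\le|u|\,|\im\zeta|/0.99=r\Theta .
\]
With \eqref{eq:noise}, this proves the claim where $a\ge\lambda\beta$. Where $a<\lambda\beta$, the claim is clear on $T_0$. Off $T_0$ it follows from $\vartheta\ge|u|-a\ge a_0/2\ge r|v|$.

We next bound $\|\Theta\|_T$. Since $x(1-x/4)\le1$ for all $x$,
\[
\big(\re(v\,\overline{\ph u})\big)^2\ge\big(\re(\bar fg)\big)^2\Big(1-\frac{|f|^2}4\Big)=\frac{|f|^2|g|^2+\re(\bar f^2g^2)}2\Big(1-\frac{|f|^2}4\Big).
\]
By \eqref{eq:G1} and \eqref{eq:G2}, the right side has average
\[
\frac{1+3\alpha^2}2-\frac{1+5\alpha^2}4+o(1)\ge\frac14-o(1).
\]
Consequently $\Av_T\big(\im(v\,\overline{\ph u})\big)^2\le3/4+o(1)$.

For the first part of $T_0$, \eqref{eq:G0}, \eqref{eq:G1} and \eqref{eq:lag} give
\begin{align*}
\Av_T\,|v|^2\one_{\{|u|\le a_0\}}&\le2\Av_T\,P(|f|^2)^2|g|^2+o(1)\\
&=2\int_0^\infty P(x)^2(1-\alpha^2+\alpha^2x)e^{-x}\,dx+o(1)=0.002+o(1).
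\end{align*}
On the second part of $T_0$ we have $|v|>100r_0/r$. If $r\le r_0/R$, this part contributes $o(1)$ to $\Av_T|v|^2$, by \eqref{eq:G0}. If $r>r_0/R$, then
\[
\omega(\h)\le\frac{\omega(\w)+\omega(\z)}r\le\frac{9R}{r_0L}\le L^{-1/2}.
\]
In that case $\Av_T|g|^4\le3$, and the contribution is at most $3\cdot10^{-4}+o(1)$.

Altogether,
\[
\|\Theta\|_T^2\le\frac{0.75}{0.99^2}+4\cdot0.003+o(1)<0.79 .
\]
By \eqref{eq:G0}, the error \eqref{eq:err} has norm at most $o(1)r+(1+o(1))(0.89r+4\nu/\lambda)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PR}]
We have $50\nu/\lambda\le50\lambda\le r_0$. By Lemmas~\ref{lem:init} and~\ref{lem:step}, all iterates therefore stay within $r_0$ of $\z$, and the error after $k$ passes is at most $0.9^kr_0+50\nu/\lambda$.

Forming the matrices explicitly gives a deterministic polynomial-time procedure. For the fast implementation, note that $\cP$ and $\cP^*$ each cost one FFT. The sums of a weight over all $S\in\cS$ are given by two convolutions. Step 2 makes at most $L^2$ deletions. So does each execution of 4(a), since $\|\w\|_2\le2\beta$.

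The diagonal entry $(Y_A^{2q})_{tt}$ is the variance of $(Y_A^q\gamma)(t)$ for a standard complex Gaussian vector $\gamma$. Averaging over $\mathcal O(\log N)$ fresh vectors and normalizing gives admissible numbers $\tilde X_t$, except with probability $N^{-2}$ per round.

If $\nu\le\lambda^2$, Lemma~\ref{lem:init} shows that $X$ has a constant spectral gap. Then $\mathcal O(\log N)$ power iterations with $Y_A^{2q}$, from a Gaussian start, carry out Step 3 except with probability $N^{-2}$. If $\nu>\lambda^2$, the error bound holds whichever unit vector is used. The total cost is $(k+1)\log^{\mathcal O(1)}N$ FFTs.
\end{proof}

\section{Discussion}

The propagation step between the object and the aperture is essential. In the usual coded diffraction model the masks multiply $\x$ directly, and there a bounded number of exposures fails already for $s=1$.

\begin{prop}\label{prop:lower}
Let $\mathbf d_1,\dots,\mathbf d_\ell\in\CC^G$ satisfy $\|\mathbf d_j\|_2^2\le N$. Suppose that any fixed $M$ of the intensities $|\widehat{\mathbf d_j\x}(\xi)|^2$ are measured, with noise $\n$. If some decoder has error at most $C\|\n\|_2/\sqrt M$ for all standard basis vectors $\x$ and all $\n$, then
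\[
\ell\ge\frac{\log(N/2)}{1+\log(1+2C)} .
\]
\end{prop}

\begin{proof}
For $\x=\one_{\{t\}}$, every intensity in exposure $j$ equals $|\mathbf d_j(t)|^2$. At least $N/2$ points $t$ have $\sum_j|\mathbf d_j(t)|^2\le2\ell$. For these points, the integer vector $(\lfloor C|\mathbf d_j(t)|^2\rfloor)_j$ takes at most $(e(1+2C))^\ell$ values.

Suppose two points $t\ne t'$ share a value. Then the exact data of $\one_{\{t\}}$ are also data of $\one_{\{t'\}}$ with $\|\n\|_\infty\le1/C$. The decoder's guarantee would force $\dist(\one_{\{t\}},\one_{\{t'\}})\le1$, which is false. Hence $(e(1+2C))^\ell\ge N/2$.
\end{proof}

Theorem~\ref{thm:PR} makes no reference to sparsity. It converts one exposure into the linear measurements $\cC\x$ for any class of signals whose images under $\cC$ have small overlap. Any linear reconstruction method can then serve as the second stage, so the modularity of \cite{IVW} is retained.

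Compared with the unstructured matrices of \cite{IVW}, two things are given up. The noise is measured in a normalized $\ell_2$-norm instead of $\ell_1$, and the factor $\log(N/s)$ becomes a power of $\log N$. The exponent produced by our proof is very large, so the theorem is asymptotic and does not predict practical pixel counts. Finding the correct exponent remains open, as does finding a single-exposure decoder with running time $s\log^{\mathcal O(1)}N$.

\end{document}
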